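# Memory versus imbalance in a limited memory Quasi-Newton method for multi-objective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much memory the multi-objective limited memory Quasi-Newton method of Lapucci and Mansueto needs. We consider $m$ objectives with positive definite Hessians in $n$ variables, near a nondegenerate Pareto optimal point, with a fixed initial matrix $H^0$. The answer involves the *imbalance* $\iota$, the ratio between the largest curvature among the objectives and their multiplier-weighted curvature. For exact line searches and direction-independent $\iota>1$, the results are as follows. If $H^0$ is adequately scaled, in an explicit sense, one stored pair gives the Dennis–Moré condition and the convergence factor $1-1/\iota$, which the exact weighted Hessian would not improve. If instead $H^0=\mu\bar H$, with $\bar H$ generic and $\mu$ small, and $n>m$, every memory $M<\iota$ needs asymptotically $\Theta(1/\mu)$ iterations per digit from most nearby starting points. For $n=m+1$, every memory $M>\iota$ needs only $O(\log(1/\mu))$, so that in this dimension there is a sharp threshold at $M=\iota$. We prove versions of these results for arbitrary Wolfe steps and direction-dependent imbalance.

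**Keywords** Multi-objective optimization · Quasi-Newton methods · Limited memory · Convergence rate

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

Descent methods for multi-objective optimization improve all the objectives at every iteration [1]. Their Quasi-Newton versions either maintain one matrix per objective, which can give superlinear convergence [2], or share a single matrix, which makes the search direction much cheaper [3]. Lapucci and Mansueto [4] combined the second idea with the L-BFGS recursion [5] and the vector Wolfe conditions of [6]. Their method rebuilds the shared matrix from a fixed $H^0$ and the last $M$ curvature pairs.

For strongly convex problems, R-linear convergence is proved in [4] by the trace and determinant technique of [7]. The resulting factor deteriorates as $n$ and $M$ grow, so it gives no reason to store more than one pair. The value $M=5$ is selected there by experiment. It is therefore natural to ask *which feature of a multi-objective problem determines the memory that it requires*.

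For one strongly convex quadratic objective and exact line searches, the question does not arise. L-BFGS then generates the conjugate gradient iterates, whatever $M$ and the scale of $H^0$ are [5]. With several objectives, however, the matrix learns a weighted curvature, while the line search is stopped by the largest one. Let $\iota$ be the ratio of the second to the first. Our results hold for objectives with positive definite Hessians, near a Pareto optimal point with positive multipliers and Jacobian of rank $m-1$. For exact line searches and constant $\iota$, they read as follows.

- (i) The convergence factor lies between $1-1/\iota$ and $\max\{1-1/\iota,q\}$, where $q$ measures the relative error of $H^0$. Neither bound involves $n$ or $M$. If $q<1-1/\iota$, the Dennis–Moré condition [8] holds, even for $M=1$ (Propositions 1 and 2).
- (ii) If $M<\iota$, $n>m$ and $H^0=\mu\bar H$, with $\bar H$ generic and $\mu$ small, the stored steps remain almost collinear. Each digit then costs $\Theta(1/\mu)$ iterations, from a set of starting points of density one at the Pareto point (Proposition 3).
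- (iii) If $M>\iota$ and $n=m+1$, this cost drops to $O(\log(1/\mu))$ (Proposition 4).

That imbalance forces short steps was shown by Chen, Tang and Yang [9, 10], who remedy it by rescaling the objectives. The lower bound in (i) is a local form of their observation. The same comparison of curvatures governs the acceptance of unit steps in minimax problems [11]. Superlinear convergence with a shared matrix is studied in [12], with full memory and a line search that lets individual objectives increase, and in [13], where unit steps and a Dennis–Moré condition are assumed. In the scalar case, Berahas, Curtis and Zhou [14] observed that a step parallel to the previous one overwrites its information. We are not aware of earlier results that relate the memory to the imbalance.

The manuscript is organized as follows. Section 2 recalls the method and defines the relevant constants. Section 3 reduces the method to a recursion on the kernel of the Jacobian. Section 4 contains the convergence analysis, and Section 5 states the threshold with an example. Section 6 concludes. Two technical proofs are given in the appendices.

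## 2 Preliminaries

We consider the problem
$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad 2\le m\le n.$$
We write $J_F$ for the Jacobian and set $\mathcal D(x,d)=\max_j\nabla f_j(x)^Td$. A point $x$ is *Pareto-stationary* if $J_F(x)^T\lambda=0$ for some $\lambda$ in the unit simplex. The next two assumptions hold throughout the paper.

**Assumption 1** Each $f_j$ is twice continuously differentiable, and $\nabla^2f_j(x)\succ0$ for all $x$.

**Assumption 2** The point $\bar x$ is Pareto-stationary, its multiplier vector $\bar\lambda$ has positive entries, and $J_F(\bar x)$ has rank $m-1$.

We set
$$\bar f=\sum_j\bar\lambda_jf_j,\qquad A=\nabla^2\bar f(\bar x),\qquad \mathcal T=\ker J_F(\bar x).$$
Thus $\dim\mathcal T=n-m+1$, and the gradients $\nabla f_j(\bar x)$ are affinely independent.

### 2.1 The limited memory method

Algorithm 1 is the method of [4]. We omit its safeguard for the case $s_k^Tu_k\le0$, which Assumption 1 excludes.

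---

**Algorithm 1** Limited Memory Quasi-Newton Method [4]

**Require:** $x_0\in\mathbb R^n$, $H^0\succ0$, $M\ge1$, $\gamma\in(0,1/2)$, $\sigma\in(\gamma,1)$.

For $k=0,1,\dots$, while $x_k$ is not Pareto-stationary:

1. Starting from $B=B^0=(H^0)^{-1}$, obtain $B^k$ by the updates
$$B\leftarrow B-\frac{Bs_is_i^TB}{s_i^TBs_i}+\frac{u_iu_i^T}{s_i^Tu_i},\qquad i=\max\{0,k-M\},\dots,k-1.\tag{1}$$
2. Let $d_k$ minimize $\mathcal D(x_k,d)+\frac12d^TB^kd$. Let $\lambda^k$ be its multiplier vector, so that $B^kd_k=-J_F(x_k)^T\lambda^k$.
3. Choose $s_k=\alpha_kd_k$, with $\alpha_k>0$, such that $x_{k+1}=x_k+s_k$ satisfies
$$F(x_{k+1})\le F(x_k)+\mathbf 1\gamma\mathcal D(x_k,s_k),\qquad \mathcal D(x_{k+1},s_k)\ge\sigma\mathcal D(x_k,s_k).\tag{2}$$
4. Set $u_k=\sum_j\lambda_j^k[\nabla f_j(x_{k+1})-\nabla f_j(x_k)]$.

---

A *run* is a sequence generated by Algorithm 1, with any rule for selecting the step in (2). We call the line search *exact* if, in addition, $\mathcal D(x_{k+1},s_k)=0$ whenever $x_k$ lies in a fixed neighborhood of $\bar x$. This is the longest step along which all the objectives keep decreasing. Since $\gamma<1/2$, it satisfies (2) near $\bar x$, and everywhere if the objectives are quadratic.

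**Remark 1** The function $\bar f$ is strictly convex with minimizer $\bar x$, and it decreases along every run. Hence a run started close to $\bar x$ stays close to $\bar x$, uniformly in $H^0$. Moreover, the set $\{x: F(x)\le F(x_0)\}$ is convex and compact, with uniformly positive definite Hessians on it. Under these conditions, every run converges to a Pareto optimal point [4, Proposition 4].

For an infinite run with limit $x^*$, the *convergence factor* is
$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$
For $R$ bounded away from zero, the asymptotic number of iterations per digit is of order $1/(1-R)$.

### 2.2 Imbalance and scale

**Definition 1** The *imbalance* at $\bar x$ along $v\in\mathcal T\setminus\{0\}$ is
$$\iota(v)=\max_j\frac{v^T\nabla^2f_j(\bar x)v}{v^TAv}\ \ge1.$$
Its minimum and maximum are denoted by $\iota_-$ and $\iota_+$.

The imbalance is constant, for instance, when the Hessians at $\bar x$ are multiples of one matrix. It determines an interval of relative step lengths:
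$$[t_-,t_+]=\Big[\frac{1-\sigma}{\iota_+},\frac{2(1-\gamma)}{\iota_-}\Big]\ \text{ in general},\qquad [t_-,t_+]=\Big[\frac1{\iota_+},\frac1{\iota_-}\Big]\ \text{ for exact line searches}.$$
All the results of Sects. 3 and 4 hold in both cases. We set $\tau=\max\{1-t_-,\,t_+-1\}\in[0,1)$.

**Definition 2** We denote by $\ell_-$ and $\ell_+$ the minimum and maximum of $v^TAv/v^TB^0v$ over $\mathcal T\setminus\{0\}$. We set $q=\max\{|1-\ell_-|,|1-\ell_+|\}$.

Multiplying $H^0$ by $\mu$ multiplies $\ell_\pm$ by $\mu$. Multiplying all the objectives by $\mu$, with $H^0$ unchanged, has the same effect on the iterates.

## 3 A reduced description of the method

Algorithm 1 and the constants above are invariant under affine changes of variables, provided that $H^0$ is transformed accordingly. In this section and in all the proofs, we therefore assume that $\bar x=0$ and $A=I$.

For $x$ near $0$, let $P(x)$ be the orthogonal projector onto
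$$\mathcal T(x)=\{d:\nabla f_1(x)^Td=\dots=\nabla f_m(x)^Td\}.$$
By affine independence, $P(\cdot)$ is continuously differentiable, and $P=P(0)$ projects onto $\mathcal T$. We measure the error by
$$e(x)=PP(x)\nabla\bar f(x)\in\mathcal T.$$
This map is continuously differentiable, with $e'(0)=P$. It vanishes at Pareto-stationary points, because there $\nabla\bar f(x)=J_F(x)^T(\bar\lambda-\lambda)\perp\mathcal T(x)$.

Along a run, we put
$$e_k=e(x_k),\qquad v_k=\frac{Pd_k}{\|Pd_k\|},\qquad c_k=-v_k^Te_k,$$
and we let $t_k$ be the point of $[t_-,t_+]$ nearest to $-\|s_k\|^2/\mathcal D(x_k,s_k)$. The following operators all act on $\mathcal T$:
$$K=(PB^0|_{\mathcal T})^{-1},\qquad Q_k=I-v_kv_k^T,\qquad \Pi_k=Q_{k-1}\cdots Q_{\max\{0,k-M\}},$$
$$G_k=I-\Pi_k(I-K)\Pi_k^T,\tag{3}$$
with $\Pi_0=I$. The extreme eigenvalues of $K$ are $\ell_\pm$. Since $\|\Pi_k\|\le1$, we have
$$\min\{1,\ell_-\}I\preceq G_k\preceq\max\{1,\ell_+\}I,\qquad\|I-G_k\|\le q,\qquad G_kv_{k-1}=v_{k-1}\ \ (k\ge1).\tag{4}$$

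The next lemma says that the method behaves like scalar L-BFGS on the function $\frac12\|e\|^2$, with each step covering the fraction $t_k$ of the distance to the line minimizer.

**Lemma 1** *Fix $H^0$ and $M$. For every $\varepsilon>0$ there is a closed ball $N$ centered at $\bar x$ with the following property. If a run satisfies $x_i\in N$ for $\max\{0,k-2M\}\le i\le k+1$, then*
$$\|d_k+G_ke_k\|\le\varepsilon\|e_k\|,\tag{5}$$
$$\|e_{k+1}-(I-t_kv_kv_k^T)e_k\|\le\varepsilon\|e_k\|,\tag{6}$$
$$\|s_k-(e_{k+1}-e_k)\|\le\varepsilon\|e_k\|,\qquad\|u_k-s_k\|\le\varepsilon\|s_k\|.\tag{7}$$

**Proof** See Appendix A. □

**Lemma 2** *If an infinite run eventually remains in a sufficiently small ball around $\bar x$, then it converges, $\|e_k\|$ eventually decreases Q-linearly, and $R=\limsup\|e_k\|^{1/k}$. If its limit is $\bar x$, then $x_k-\bar x=e_k+o(\|e_k\|)$.*

**Proof** For small $\varepsilon$, (4) and (5) give $c_k\ge c\|e_k\|$, with $c>0$ independent of $\varepsilon$. Moreover,
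$$\|(I-t_kv_kv_k^T)e_k\|^2=\|e_k\|^2-t_k(2-t_k)c_k^2\le\|e_k\|^2-(1-\tau^2)c_k^2.\tag{8}$$
Together with (6), this gives the Q-linear decrease.

Summing the first inequality in (7), we see that the run has a limit $x^*$ and that $\|x_k-x^*-e_k\|=O(\varepsilon)\|e_k\|$. This proves the formula for $R$. If $x^*=\bar x$, then $\varepsilon$ can be taken arbitrarily small for large $k$. □

## 4 Convergence analysis

For $k\ge1$, let $r_k=Q_{k-1}e_k$ be the part of the error that cannot be removed by moving along the previous direction. We have $Q_kPd_k=0$ and, by (4), $(I-G_k)e_k=(I-G_k)r_k$. Hence (5) and (6) yield
$$\|Q_ke_k-Q_k(I-G_k)r_k\|\le\varepsilon\|e_k\|,\qquad\|r_{k+1}-Q_ke_k\|\le\varepsilon\|e_k\|.\tag{9}$$
The step length does not appear in (9). Thus $r_k$ can keep contracting even when the line search allows very little progress.

### 4.1 Bounds that do not depend on the memory

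**Proposition 1** *For every $M\ge1$, every infinite run converging to $\bar x$ satisfies*
$$1-t_+\le R\le\max\{\tau,q\}.$$

**Proof** Fix $\varepsilon>0$ and let $k$ be large. The lower bound is trivial if $t_+\ge1$. Otherwise it follows from Lemma 2, since (6) gives
$$\|e_{k+1}\|\ge(1-t_+-\varepsilon)\|e_k\|.\tag{10}$$

For the upper bound, write $(I-t_kv_kv_k^T)e_k=(1-t_k)e_k+t_kQ_ke_k$ and recall that $t_k<2$. By (4), (6) and (9),
$$\begin{pmatrix}\|r_{k+1}\|\\ \|e_{k+1}\|\end{pmatrix}\le\begin{pmatrix}q&2\varepsilon\\2q&\tau+3\varepsilon\end{pmatrix}\begin{pmatrix}\|r_k\|\\ \|e_k\|\end{pmatrix}.\tag{11}$$
So $R$ is at most the spectral radius of this nonnegative matrix, which tends to $\max\{q,\tau\}$ as $\varepsilon\to0$. □

The upper bound is informative when $\ell_+<2$. This holds, for example, for $H^0=I$ on the test problem M-MAN_1 of [4] with $n\ge2$, where both Hessians are at most $I$ on the Pareto set.

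In the next proposition, the steps are short enough for the direction to converge faster than the iterates.

**Proposition 2** *Let $q<1-t_+$. For every $M\ge1$, every infinite run converging to $\bar x$ satisfies*
$$\lim_{k\to\infty}\frac{\|(B^k-A)s_k\|}{\|s_k\|}=0,\qquad x_k+d_k-\bar x=o(\|x_k-\bar x\|),$$
$$x_{k+1}-\bar x=(1-t_k)(x_k-\bar x)+o(\|x_k-\bar x\|).$$
*In particular, suppose that the line search is exact, the imbalance is a constant $\iota$, and $1/\iota<\ell_-\le\ell_+<2-1/\iota$. Then the convergence is Q-linear with factor exactly $1-1/\iota$.*

**Proof** Dividing the first row of (11) by (10), we get
$$\frac{\|r_{k+1}\|}{\|e_{k+1}\|}\le\frac{q\|r_k\|/\|e_k\|+2\varepsilon}{1-t_+-\varepsilon}$$
for every small $\varepsilon$ and all large $k$. Hence $r_k=o(\|e_k\|)$.

By (4) and (5), $d_k=-e_k+o(\|e_k\|)$. Then (6) gives $e_{k+1}=(1-t_k)e_k+o(\|e_k\|)$, and Lemma 2 yields the two statements on the iterates.

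Finally, both $v_{k-1}$ and $v_k$ are asymptotically parallel to $e_k$. By (5), it follows that $s_k/\|s_k\|=\pm s_{k-1}/\|s_{k-1}\|+o(1)$. The matrices $B^k$ are bounded (Appendix A, Step 1), and $B^ks_{k-1}=u_{k-1}=s_{k-1}+o(\|s_{k-1}\|)$ by (7). This proves the limit. □

**Remark 2** The proof of (6) only uses that the matrices $B^k$ and their inverses are bounded. Hence $R\ge1-t_+$ holds for every such choice of shared matrices, including $B^k=A$. In the particular case of Proposition 2, a single stored pair is therefore optimal.

### 4.2 Memory below the imbalance

When $H^0$ is small, Proposition 1 only guarantees $1-R\ge\ell_-$. We now examine whether memory can repair this. Two scalar lemmas are needed.

**Lemma 3** *Let $\theta,\kappa\ge1$ and $\theta(M-1)<M$. There is $\Gamma=\Gamma(M,\theta,\kappa)$ with the following property. Let $z_1,\dots,z_k>0$, with $z_1\le1$. Put $z_i=0$ for $i\le0$, and $S_i=\sum_{j=1}^{M-1}z_{i-j}^2$. If*
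$$\frac{z_i}{z_{i-1}}\le\theta\,\frac{1+S_i}{1/\kappa+S_i+z_{i-M}^2},\qquad 2\le i\le k,\tag{12}$$
*then $z_k\le\Gamma$.*

**Proof** See Appendix B. □

**Lemma 4** *If $0<\nu<1$ and $0\le y'\le\nu(y+\varphi)$, then*
$$\varphi y\le\frac{\nu}{1-\nu}\varphi^2+\frac{y^2-y'^2}{2\nu}-\frac{1-\nu^2}{2\nu}\Big(y-\frac{\nu}{1-\nu}\varphi\Big)^2.$$

**Proof** Expanding the squares gives equality for $y'=\nu(y+\varphi)$. The right-hand side is decreasing in $y'\ge0$. □

**Proposition 3** *Let $Mt_+<1$ and $\kappa>1$. There are $\ell_0,C>0$, depending only on $M$, $t_\pm$ and $\kappa$, such that the following holds. If $\ell_-<\ell_+\le\min\{\kappa\ell_-,\ell_0\}$, then there is a set of starting points, of Lebesgue density one at $\bar x$, from which every run is infinite and satisfies*
$$\frac{1-t_-/2}{1-Mt_-}\,\ell_--C\ell_+^{3/2}\ \le\ 1-R\ \le\ C\ell_+.\tag{13}$$

**Proof** Write $\ell=\ell_+$. Since $Mt_+<1$, we can fix $\theta>1/(1-t_+)$ with $\theta(M-1)<M$. Let $\Gamma$ be given by Lemma 3. In this proof, $\ell_0\le1$ and the constants in $O(\cdot)$ depend only on $M$, $t_\pm$ and $\kappa$.

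*Step 1: the starting points.* Fix $Y\ge1$, and let $\varepsilon$ be small in terms of $\ell$ and $Y$. We consider points $x_0$ such that:

- $x_0$ is so close to $0$ that every run stays in the ball $N$ of Lemma 1 (see Remark 1);
- $e_0\ne0$, and the angle $\vartheta$ between $e_0$ and $Ke_0$ satisfies $\cot\vartheta\le Y/2$.

As $Y$ varies, these points cover a set of density one at $0$. Indeed, let $Z$ be the set of vectors $w$ such that $Pw$ is zero or an eigenvector of $K$. Since $\ell_-<\ell_+$, it is a finite union of proper subspaces. We have $e(sw)=sPw+o(s)$ uniformly on the unit sphere. So, for every compact subset of the sphere that misses $Z$, there is $Y$ such that both conditions hold at $sw$ for all $w$ in that subset and all small $s>0$.

*Step 2: one iteration.* For $k\ge1$ with $r_k\neq0$, define
$$\hat r_k=\frac{r_k}{\|r_k\|},\qquad y_k=-\frac{v_{k-1}^Te_k}{\|r_k\|},\qquad h_k=\hat r_k^TG_k\hat r_k,\qquad\delta_k=\frac{G_k\hat r_k}{y_k},\qquad\varphi_k=\frac{h_k}{y_k}.$$
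By (4) and (5), $c_{k-1}\ge\ell_-\|e_{k-1}\|/2$. Then (6) gives $y_k\ge(1-t_+)\ell_-/4>0$. Note that $\delta_k\perp v_{k-1}$ and $\delta_k^T\hat r_k=\varphi_k>0$. We put $\delta_i=0$ and $\varphi_i=0$ for $i\le0$, and $W_k=\sum_{j=1}^{M-1}\varphi_{k-j}^2$.

Since $-G_ke_k=\|r_k\|y_k(v_{k-1}-\delta_k)$, relations (5), (6) and (9) with $\varepsilon=0$ would give
$$v_k=\frac{v_{k-1}-\delta_k}{\sqrt{1+\|\delta_k\|^2}},\qquad-\frac{v_k^Te_{k+1}}{\|r_k\|}=\frac{(1-t_k)(y_k+\varphi_k)}{\sqrt{1+\|\delta_k\|^2}},\qquad\frac{r_{k+1}}{\|r_k\|}=Q_k(\hat r_k-G_k\hat r_k).\tag{14}$$
We always have $\|G_ke_k\|\ge\ell_-\|e_k\|$, and $y_k\le Y$ implies $\|e_k\|\le(1+Y)\|r_k\|$. We can therefore choose $\varepsilon$, independently of $k$, so that the identities (14) hold up to errors of size $\ell^3$ whenever $y_k\le Y$.

Similarly, the first iteration with $\varepsilon=0$ would give $y_1=(1-t_0)\cot\vartheta$, where $\cot\vartheta\ge\cos\vartheta\ge1/\kappa$. For small $\varepsilon$, we thus have $r_1\ne0$ and $(1-t_+)/(2\kappa)\le y_1\le Y$. As $h_1=\hat r_1^TK\hat r_1\le\ell$, we get $\varphi_1=O(\ell)\le\sqrt\ell$.

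*Step 3: the steps stay almost collinear.* We prove by induction that, for all $k\ge1$,
$$r_k\ne0,\qquad y_k\le Y,\qquad\varphi_k\le\Gamma\sqrt\ell,\qquad\|\delta_k\|\le2\kappa\varphi_k.\tag{15}$$
Assume (15) for the indices $1\le i<k$. For these indices, (14) gives $v_i=v_{i-1}-\delta_i+O(\ell)$.

Let $1\le p\le k$. Telescoping $I-\Pi_p\Pi_p^T$ in (3), we obtain
$$G_p=\Pi_pK\Pi_p^T+v_{p-1}v_{p-1}^T+\sum_{i=\max\{1,p-M+1\}}^{p-1}w_iw_i^T,\qquad w_i=Q_{p-1}\cdots Q_iv_{i-1}.$$
The unit vectors occurring here differ by $O(\sqrt\ell)$, so $\Pi_p=Q_{p-1}+O(\sqrt\ell)$. Also $v_j^T\delta_i=(v_j-v_{i-1})^T\delta_i=O(\ell)$ for $i\le j<p$, so $w_i=\delta_i+O(\ell)$. Hence
$$G_p=v_{p-1}v_{p-1}^T+Q_{p-1}KQ_{p-1}+\sum_{j=1}^{M-1}\delta_{p-j}\delta_{p-j}^T+O(\ell^{3/2}).\tag{16}$$
In particular, $G_i\hat r_i=O(\ell)$ for $1\le i<k$. For these indices, (14) now yields
$$\frac{\|r_{i+1}\|^2}{\|r_i\|^2}=1-2h_i-\varphi_i^2+O(\ell^2),\qquad\hat r_{i+1}=\hat r_i+O(\sqrt\ell),\tag{17}$$
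$$y_{i+1}=(1+O(\ell))(1-t_i)(y_i+\varphi_i).\tag{18}$$
For $k\ge2$, it follows that $r_k\ne0$ and that $y_k\le(1+O(\ell))(1-t_-)(1+\Gamma\sqrt\ell)Y\le Y$. For $k=1$, both facts were shown in Step 2.

By (16) and (17), for $1\le p\le k$,
$$G_p\hat r_p=Q_{p-1}K\hat r_p+\sum_{j=1}^{M-1}\varphi_{p-j}\delta_{p-j}+O(\ell^{3/2}),\qquad h_p=\hat r_p^TK\hat r_p+W_p+O(\ell^{3/2}).\tag{19}$$
Since $\ell/\kappa\le\hat r_k^TK\hat r_k\le\ell$, we get
$$\|G_k\hat r_k\|\le\ell+2\kappa W_k+O(\ell^{3/2})\le2\kappa h_k-\ell+O(\ell^{3/2})\le2\kappa h_k.$$
This is the last inequality in (15).

Finally, $W_{p-1}+\varphi_{p-1}^2=W_p+\varphi_{p-M}^2$. So (18) and (19) give, for $2\le p\le k$,
$$\frac{\varphi_p}{\varphi_{p-1}}\le\frac{1+O(\ell)}{1-t_+}\cdot\frac{h_p}{h_{p-1}+\varphi_{p-1}^2}\le\frac{1+O(\sqrt\ell)}{1-t_+}\cdot\frac{\ell+W_p}{\ell/\kappa+W_p+\varphi_{p-M}^2}.$$
For small $\ell_0$, the numbers $z_p=\varphi_p/\sqrt\ell$ satisfy (12). Lemma 3 gives $\varphi_k\le\Gamma\sqrt\ell$, which completes the induction.

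*Step 4: the rate.* By (15), $0<\|r_k\|\le\|e_k\|\le(1+Y)\|r_k\|$, so the run is infinite. Let $\langle\cdot\rangle_k$ denote the average over the indices $1,\dots,k$. Lemma 2 and (17) give
$$1-R=\liminf_{k\to\infty}\ \langle h+\tfrac12\varphi^2\rangle_k+O(\ell^2).$$
Both $h_i$ and $\varphi_i^2$ are $O(\ell)$, which proves the upper bound in (13).

For the lower bound, apply Lemma 4 to (18), with a fixed $\nu=(1-t_-)(1+O(\ell))$, and recall that $h_i=\varphi_iy_i$. The terms $y_i^2-y_{i+1}^2$ telescope. Using also (19), and omitting terms that vanish as $k\to\infty$, we get
$$\ell_-+(M-1)\langle\varphi^2\rangle_k-O(\ell^{3/2})\le\langle h\rangle_k\le\frac{1-t_-}{t_-}\langle\varphi^2\rangle_k+O(\ell^2).$$
Hence $\langle\varphi^2\rangle_k\ge t_-\ell_-/(1-Mt_-)-O(\ell^{3/2})$, and
$$\langle h+\tfrac12\varphi^2\rangle_k\ge\ell_-+\Big(M-\frac12\Big)\frac{t_-\ell_-}{1-Mt_-}-O(\ell^{3/2})=\frac{1-t_-/2}{1-Mt_-}\,\ell_--O(\ell^{3/2}).\qquad\square$$

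**Remark 3** For exact line searches and constant imbalance, the coefficient of $\ell_-$ in (13) is $(\iota-\frac12)/(\iota-M)$. Thus, in every dimension $n>m$, the constant $C$ must blow up as $\iota$ decreases to $M$.

### 4.3 Memory above the imbalance

When $\mathcal T$ is a plane, we can also describe the other side of this pole.

**Proposition 4** *Let $n=m+1$ and $\tau\le\bar\tau<1-1/M$. There is $C>0$, depending only on $M$ and $\bar\tau$, such that for every $H^0\succ0$, every infinite run converging to $\bar x$ satisfies*
$$1-R\ge\frac1{C\log(2+1/\ell_-)}.$$

**Proof** Choose $\nu\in(\bar\tau,1-1/M)$. Then $\nu/(1-\nu)<M-1$, so there is $\xi\in(0,1)$ with $\xi(M-1)>\nu/(1-\nu)$. Let $\eta\in(0,\pi/4)$ be small. In this proof, $\eta$ and all the constants depend only on $M$ and $\bar\tau$. We call an index $k$ *poor* if $c_k\le\|e_k\|\sin\eta$.

*Step 1: angles.* We first consider the unperturbed recursion
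$$v_k=-\frac{G_ke_k}{\|G_ke_k\|},\qquad e_{k+1}=(I-t_kv_kv_k^T)e_k,\qquad|1-t_k|\le\bar\tau,\tag{20}$$
started from $e_0\ne0$ and an arbitrary memory of unit vectors $v_{-1},\dots,v_{-M}$. Suppose that the indices $0,\dots,L-1$ are all poor. Define angles in $[0,\pi/2]$ by
$$\sin\vartheta_k=\frac{c_k}{\|e_k\|},\qquad\sin\beta_k=\frac{|v_{k-1}^Te_k|}{\|e_k\|},\qquad\cos\psi_k=|v_{k-1}^Tv_k|.$$
Then $\vartheta_k\le\eta$ and $\tan\beta_{k+1}=|1-t_k|\tan\vartheta_k$, so $\beta_k\le\eta$ for $1\le k\le L$.

In the plane, each $Q_i$ has rank one. Hence (3) becomes
$$G_k=v_{k-1}v_{k-1}^T+h_kQ_{k-1},\qquad1-h_k=(1-a_k)\prod_{j=1}^{M-1}\cos^2\psi_{k-j},\tag{21}$$
where $a_k\ge\ell_-$ is a Rayleigh quotient of $K$.

Let $1\le k<L$. In the orthonormal basis $(\pm v_{k-1},-r_k/\|r_k\|)$, the vector $-e_k$ has direction $(\sin\beta_k,\cos\beta_k)$. Therefore $v_k=(\cos\psi_k,\sin\psi_k)$ is a positive multiple of $(\sin\beta_k,h_k\cos\beta_k)$, and $\sin\vartheta_k=\sin(\beta_k+\psi_k)$. As $\beta_k+\psi_k<\pi-\eta$, we obtain
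$$\vartheta_k=\beta_k+\psi_k,\qquad h_k=\tan\beta_k\tan\psi_k.$$

Put $W_k=\sum_{j=1}^{M-1}\psi_{k-j}^2$. For $M\le k<L$, all the angles involved are at most $\eta$, and (21) gives $h_k\ge(1-O(\eta^2))(\ell_-+W_k)$. For small $\eta$, we conclude that
$$\beta_{k+1}\le\nu(\beta_k+\psi_k),\qquad\beta_k\psi_k\ge\xi(\ell_-+W_k).\tag{22}$$

*Step 2: a potential function.* For $M\le k\le L$, let
$$V_k=\xi\sum_{j=1}^{M-1}(M-j)\psi_{k-j}^2-\frac{\beta_k^2}{2\nu}.$$
For small $\eta$ we have $|V_k|\le1$. By (22) and Lemma 4, for $k<L$,
$$\begin{aligned}V_{k+1}-V_k&=\xi(M-1)\psi_k^2-\xi W_k+\frac{\beta_k^2-\beta_{k+1}^2}{2\nu}\\&\ge\xi\ell_-+\Big(\xi(M-1)-\frac\nu{1-\nu}\Big)\psi_k^2+\frac{1-\nu^2}{2\nu}\Big(\beta_k-\frac\nu{1-\nu}\psi_k\Big)^2.\end{aligned}$$
The last two terms make up a positive definite quadratic form in $(\beta_k,\psi_k)$. Also, (22) gives $|V_k|\le M\beta_k\psi_k+\beta_k^2/(2\nu)$. So there is $c\in(0,1)$ with
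$$V_{k+1}\ge V_k+c|V_k|+\xi\ell_-.$$

It follows that $V_{M+j}\ge-(1-c)^j$. One step after this bound reaches $-\xi\ell_-/2$, we have $V_k\ge\xi\ell_-/2$. From then on, $V_k$ grows at least by the factor $1+c$ per step. Since $V_k\le1$, there is an integer $L_0=O(\log(2+1/\ell_-))$ such that (20) admits no block of $L_0$ consecutive poor indices.

*Step 3: the actual run.* Suppose that the run contains infinitely many blocks of $L_0$ consecutive poor indices. Scale the errors in each block so that the first has norm one. Pass to a subsequence along which the scaled errors, the numbers $t_k$ and the vectors $v_k$ converge, including the $M$ vectors that precede the block.

At a poor index, $\|e_{k+1}\|\ge(\cos\eta-o(1))\|e_k\|$, so the limit errors are nonzero. By Lemma 1, the limit obeys (20), contradicting Step 2.

Hence every sufficiently late block of length $L_0$ contains an index that is not poor. By (6), (8) and Lemma 2,
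$$R\le\big(1-(1-\bar\tau^2)\sin^2\eta\big)^{1/(2L_0)}\le1-\frac{(1-\bar\tau^2)\sin^2\eta}{2L_0}.\qquad\square$$

## 5 Selection of the parameter $M$

**Corollary 1** *Let $n=m+1$, let the line search be exact, and let $H^0=\mu\bar H$. Assume that $A$ and $\bar H^{-1}$ are not proportional as quadratic forms on $\mathcal T$. For fixed $M$ and $\mu\to0$:*

- (i) *if $M<\iota_-$, then $1/(1-R)=\Theta(1/\mu)$ for all runs from a set of starting points, depending on $\mu$, of density one at $\bar x$;*
- (ii) *if $M>\iota_+$, then $1/(1-R)=O(\log(1/\mu))$ for all infinite runs started in a neighborhood of $\bar x$ that does not depend on $\mu$.*

**Proof** The numbers $\ell_-<\ell_+$ are proportional to $\mu$, so (i) follows from Proposition 3.

For (ii), Remark 1 shows that a run started near $\bar x$ converges to a Pareto optimal point $x^*$ near $\bar x$. By affine independence of the gradients, $x^*$ satisfies Assumption 2, and its constants $\iota_+$ and $\ell_-/\mu$ are close to those of $\bar x$. Proposition 4 therefore applies at $x^*$, with one value of $\bar\tau$ for the whole neighborhood. □

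**Remark 4** The same proof covers arbitrary Wolfe steps. Part (i) then requires $M<\iota_-/(2(1-\gamma))$. If $\iota_-\ge2$, part (ii) requires $M>\iota_+/(1-\sigma)$. With the values $\gamma=10^{-4}$ and $\sigma=0.1$ used in [4], and constant $\iota\ge2$, the transition lies between $\iota/2$ and $\iota/0.9$.

**Example 1** Let $D=\operatorname{diag}(1,2,1)$, $a=(0,0,1)^T$, $w>1$ and $H^0=I$, and consider
$$f_1(x)=\frac\mu2\,x^TDx,\qquad f_2(x)=\frac{\mu w}2\,(x-a)^TD(x-a).$$
The Pareto set is the segment from $0$ to $a$, for all $\mu$ and $w$. At its midpoint,
$$\bar\lambda=\frac{(w,1)}{w+1},\qquad A=\frac{2\mu w}{w+1}D,\qquad\mathcal T=\{d:d_3=0\},\qquad\iota=\frac{w+1}2,\qquad\ell_+=2\ell_-.$$
Take exact line searches and $M=5$. Near the midpoint, a digit costs $O(\log(1/\mu))$ iterations if $w=8$. If $w=10$, it costs $\Theta(1/\mu)$ iterations from most starting points, and passing to $M=6$ restores the logarithmic bound.

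Both objectives have condition number $2$. Moreover, steepest descent with exact line searches does not depend on $\mu$. Below the threshold, the limited memory method can therefore be slower than steepest descent by an arbitrarily large factor.

## 6 Conclusions

We have related the memory required by the method of [4], near a nondegenerate Pareto optimal point, to the imbalance among the objectives. When $q<1-t_+$, the short steps allow a single pair to recover the Newton direction. When $H^0$ is small, a memory below the imbalance cannot in general compensate for its scale. For $n=m+1$, a memory above the imbalance does so at a logarithmic cost.

The results are asymptotic and concern a fixed $H^0$, as in [4]; they do not cover adaptive rescaling of the initial matrix. The logarithmic bound is proved only for $n=m+1$, and we do not know how much memory guarantees it in higher dimension. The borderline case $M=\iota$ and limit points with vanishing multipliers also remain open.

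## A Proof of Lemma 1

Here $o(1)$ denotes a quantity that tends to zero with the radius of $N$, uniformly over the runs and indices considered. Let $g_k=P(x_k)\nabla\bar f(x_k)$. Since $g_k\in\mathcal T(x_k)$ and $P(x_k)=P+o(1)$, we have $g_k=e_k+o(\|e_k\|)$.

*Step 1: the matrices are bounded.* On a fixed closed ball around $0$, we have $aI\preceq\nabla^2f_j\preceq bI$ for some $a,b>0$. Steps inside this ball satisfy $s_i^Tu_i\ge a\|s_i\|^2$ and $\|u_i\|\le b\|s_i\|$. The update (1) preserves positive definiteness and depends continuously on $B$ and on the normalized pair $(s_i,u_i)/\|s_i\|$, which ranges over a compact set. At most $M$ updates are applied. Hence $B^k$ is a uniformly continuous function of the normalized pairs, with values in a compact set of positive definite matrices.

*Step 2: all the objectives are active.* Let $d$ minimize $\nabla\bar f(x_k)^Td+\frac12d^TB^kd$ over $\mathcal T(x_k)$. Then
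$$g_k+P(x_k)B^kd=0,\tag{A1}$$
so $\|d\|$ is bounded above and below by constant multiples of $\|g_k\|$.

The vector $\nabla\bar f(x_k)+B^kd$ is $o(1)$ and orthogonal to $\mathcal T(x_k)$. It therefore equals $-J_F(x_k)^T\zeta$ with $\sum_j\zeta_j=0$, and $\zeta=o(1)$ by affine independence. Thus $\lambda=\bar\lambda+\zeta$ lies in the unit simplex, $B^kd=-J_F(x_k)^T\lambda$, and all the slopes $\nabla f_j(x_k)^Td$ are equal. These are the optimality conditions of the direction subproblem. Hence $d_k=d\in\mathcal T(x_k)$ and $\lambda^k=\bar\lambda+o(1)$.

*Step 3: the direction.* Steps 1 and 2 apply at each index $i$ with $\max\{0,k-M\}\le i\le k$. For these indices, $s_i/\|s_i\|=v_i+o(1)$ and
$$u_i=\int_0^1\sum_j\lambda_j^i\nabla^2f_j(x_i+ts_i)\,s_i\,dt=s_i+o(\|s_i\|).$$
This proves the second part of (7). It also shows that $B^k=\hat B+o(1)$, where $\hat B$ is obtained from $B^0$ by the updates (1) with the pairs $(v_i,v_i)$.

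Since $v_i\in\mathcal T$, these updates commute with compression to $\mathcal T$. On the inverse $G$ of the compression, they act as $G\mapsto Q_iGQ_i+v_iv_i^T$, that is, $I-G\mapsto Q_i(I-G)Q_i$. This is the classical error recursion of BFGS on quadratics; see [15]. Therefore $(P\hat B|_{\mathcal T})^{-1}=G_k$.

Now (A1) gives $e_k+G_k^{-1}Pd_k=o(\|e_k\|)$. As $d_k-Pd_k=o(\|e_k\|)$, we obtain (5).

*Step 4: the step length.* Put $\Delta=-\mathcal D(x_k,s_k)$ and $\hat t=\|s_k\|^2/\Delta$. By Step 2, for every $j$,
$$-\nabla f_j(x_k)^Ts_k=\Delta=-g_k^Ts_k=\|s_k\|\big(c_k+o(\|e_k\|)\big).$$
Taylor's theorem gives
$$\max_j\,[f_j(x_{k+1})-f_j(x_k)]=-\Delta+\tfrac12\big(\iota(v_k)+o(1)\big)\|s_k\|^2,$$
$$\mathcal D(x_{k+1},s_k)=-\Delta+\big(\iota(v_k)+o(1)\big)\|s_k\|^2.$$
So (2) implies $1-\sigma-o(1)\le\hat t\,\iota(v_k)\le2(1-\gamma)+o(1)$, and an exact line search gives $\hat t\,\iota(v_k)=1+o(1)$. In both cases $\hat t=t_k+o(1)$.

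Since $\|s_k\|=\hat t\Delta/\|s_k\|$, we get $s_k=t_kc_kv_k+o(\|e_k\|)$. Finally, $e'(x)=P+o(1)$ on $N$, so
$$e_{k+1}-e_k=Ps_k+o(\|s_k\|)=s_k+o(\|e_k\|).$$
This proves (6) and the first part of (7). □

## B Proof of Lemma 3

If $M=1$, then (12) gives $z_i\le\theta z_{i-1}/(1/\kappa+z_{i-1}^2)\le\theta\sqrt\kappa/2$ for $i\ge2$.

Let $M\ge2$ and $\omega_i=z_i/z_{i-1}$. By (12), $\omega_i\le\theta\kappa$. Choose $\Lambda\ge1$ such that
$$\chi=\theta\Big(1+\frac1\Lambda\Big)\frac{M-1}M<1.$$
Call an index $i$ *large* if $i>M$ and $S_i\ge\Lambda$. If $i$ is not large, then either $i\le M$ or $z_{i-1}<\sqrt\Lambda$. In both cases $z_i\le(\theta\kappa)^M\sqrt\Lambda$.

Let $i$ be large, and write $\omega=e^u=\max\{\omega_{i-1},\dots,\omega_{i-M+1}\}$. Then $S_i\le z_{i-M}^2\sum_{j=1}^{M-1}\omega^{2j}$, and so
$$\frac{S_i}{S_i+z_{i-M}^2}\le\frac{\sum_{j=1}^{M-1}\omega^{2j}}{\sum_{j=0}^{M-1}\omega^{2j}}=\omega\,\frac{\sinh((M-1)u)}{\sinh(Mu)}\le\frac{M-1}M\,\omega.$$
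The last inequality holds because $\sinh(x)/x$ increases with $|x|$; the case $u=0$ follows by continuity. By (12), every large index satisfies
$$\omega_i\le\chi\max\{\omega_{i-1},\dots,\omega_{i-M+1}\}.$$

Let $i_0\le k$ be the last index that is not large. By induction, $\omega_{i_0+j}\le\theta\kappa\chi^{\lceil j/(M-1)\rceil}$ for $1\le j\le k-i_0$. Hence
$$z_k\le(\theta\kappa)^M\sqrt\Lambda\,\prod_{p\ge1}\max\{1,\theta\kappa\chi^p\}^{M-1}.$$
Only finitely many factors differ from one, so the right-hand side is a suitable $\Gamma$. □
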